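# An Algebraic Characterization of Separation in Quadratically Invariant $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic invariance (QI) makes decentralized $\mathcal H_2$ synthesis convex, but a solution by separate control and filter Riccati equations is known only for particular architectures. We determine which networks have such a solution for all regular, stabilizable, discrete-time QI problems. A network specifies the communication delays, the actuators that may be coupled through the cost, and the sensors that may be coupled through the noise.

The answer is a condition we call *local nestedness*, which can be tested in polynomial time. When it holds, the optimal closed-loop poles separate, and the optimal controller for a plant of size $n$ has order $O(n)$. That controller is computed from the plant's eigenvalues, Riccati equations no larger than the plant, and one linear system.

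When the condition fails, some plants on the network need controllers of order $\Omega(n^2)$. Galois theory shows that no finite sequence of Riccati equations of size $o(n^2)$ gives their exact optimal cost. For output feedback on posets with local costs and independent noises, separation holds for all plants exactly when the poset has no diamond.

## 1. Introduction

The centralized $\mathcal H_2$ problem splits into a regulator, which ignores the noise, and a filter, which ignores the cost. Each needs one Riccati equation of the size of the plant. For decentralized problems, quadratic invariance restores convexity [2]. Lessard and Lall [1] showed that this step is algebraic: if the allowed controllers form a QI module, ring operations suffice to parameterize the closed-loop maps. We ask the corresponding question about the optimization that follows. Which equations must be solved to reach the optimal controller, and when do they split into control and estimation?

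Riccati solutions have been found one architecture at a time. They cover two nested players [3], chains [4], broadcast structures with partly decoupled cost or noise [5], state feedback on posets [6], separable and dynamically decoupled systems [7, 8], and strongly connected networks with delays [9]. Nayyar and Lessard [10] found sufficient statistics for finite-horizon output feedback on multitrees, under decoupling assumptions. In the other direction, Lessard [11] showed that the optimal controller for two fully decentralized players can have quadratically many states. The separation structure in the general case is posed as an open problem in [3].

We give a necessary and sufficient condition for separation under arbitrary sparsity and delay constraints. The same condition decides whether the controller order is linear, and whether plant-size Riccati equations suffice. Our statements concern discrete-time linear time-invariant control, and they quantify over all admissible plants on a network, with signals of any dimension. The negative results concern exact solution. The problems remain convex and can be solved numerically.

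Several ingredients have precedents. On posets, our condition is essentially the assumption of [10]; we show that it yields a Riccati solution and that it is necessary. Our hard instances are two-player problems, as in [11]. Commuting projections play a similar role in lattice models for Gaussian statistics [12], and Bajaj [13] used Galois groups to rule out exact solutions in geometric optimization.

The rest of this section states the synthesis problem. Section 2 solves a two-agent example and Section 3 collects algebraic background. Sections 4 and 5 state the results for networks and posets. Examples are in Section 6, proofs in Section 7, and a summary in Section 8.

### 1.1 The synthesis problem

The plant is driven by unit white noise $w$:
$$x_{t+1}=Ax_t+Bu_t+B_1w_t,\qquad e_t=C_1x_t+D_{12}u_t,\qquad y_t=Cx_t+D_{21}w_t. \tag{1}$$
We write $e=P_{11}w+P_{12}u$ and $y=P_{21}w+Gu$. The ***data*** are the dynamics $(A,B,C)$, the cost matrix $Q$, and the covariance $\Sigma$, where
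$$Q=\begin{bmatrix}C_1&D_{12}\end{bmatrix}^T\begin{bmatrix}C_1&D_{12}\end{bmatrix},\qquad \Sigma=\begin{bmatrix}B_1\\D_{21}\end{bmatrix}\begin{bmatrix}B_1\\D_{21}\end{bmatrix}^T .$$
The ***size*** of the plant is $n=n_x+n_u+n_y$, the total dimension of $x$, $u$ and $y$. The plant is ***regular*** if, for all $|\omega|=1$,
$$\begin{bmatrix}A-\omega I&B\\C_1&D_{12}\end{bmatrix}\text{ has full column rank and }\begin{bmatrix}A-\omega I&B_1\\C&D_{21}\end{bmatrix}\text{ has full row rank.}$$

Let $\mathbb R(z)_{\rm p}$ be the ring of proper rational functions. *Stable* means proper with all poles in the open unit disc. We write $F^\sim(z)=F(1/z)^T$. For a controller $u=Ky$, set $Y=K(I-GK)^{-1}$, $\Phi=(zI-A)^{-1}$, and
$$T=P_{11}+P_{12}YP_{21},\qquad \Psi=\begin{bmatrix}\Phi&0\\0&0\end{bmatrix}+\begin{bmatrix}\Phi B\\I\end{bmatrix}Y\begin{bmatrix}C\Phi&I\end{bmatrix}. \tag{2}$$

The matrix $\Psi$ is the system response of [14]. By the eigenvector test, closing the loop with a minimal realization of $K$ gives a minimal realization of $\Psi$. So the closed-loop poles are the poles of $\Psi$, and the McMillan degree of $\Psi$ is $n_x$ plus the order of $K$.

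Given an $\mathbb R(z)_{\rm p}$-module $S$ of proper matrices, we minimize $\|T\|_2^2$ over stabilizing $K\in S$. The minimum is denoted $\gamma$. The module is QI under $G$ if $KGK\in S$ for all $K\in S$.

**Theorem 1** (see [1, Theorem 9]). *Suppose $G$ is strictly proper and $S$ is an $\mathbb R(z)_{\rm p}$-module. Then $S$ is QI under $G$ if and only if $K\mapsto K(I-GK)^{-1}$ maps $S$ onto itself.*

## 2. The two-agent case

Every failure of separation in this paper comes from the following problem. Fix distinct rationals $a_1,\dots,a_r\in(0,1)$. Let $\Lambda=\operatorname{diag}(a_i)$ and $F=(I-z^{-1}\Lambda)^{-1}$, and let $E$ be the $r\times r$ matrix of ones. Let $v,w$ be independent white noises in $\mathbb R^r$ with covariances $V\succ0$ and $I$. Given $W\succ0$, two agents choose stable $K_1,K_2$ to minimize the steady-state mean of
$$|W^{1/2}(Fu_1-Ev)|^2+|u_1-u_2|^2,\qquad u_1=K_1(Fv+w),\quad u_2=K_2w. \tag{3}$$
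Delaying the first term by one step leaves the cost unchanged. It gives a regular plant (1) with $2r+1$ states and $G=0$, whose dynamics do not depend on $W$ or $V$.

Give $\mathbb R^{r\times r}$ the trace inner product, and define the positive definite operators
$$\mathsf M_0X=WXV+WX(I+\Lambda^2)+(I+\Lambda^2)XV,\qquad \mathsf M_1X=WX\Lambda+\Lambda XV .$$
Let $\nu=r^2$. Choose a basis $X_1,\dots,X_\nu$ with $\mathsf M_0X_k=\mu_k\mathsf M_1X_k$ and $\langle X_k,\mathsf M_1X_l\rangle=\delta_{kl}$. Since $\mathsf M_0-2\mathsf M_1\succ0$, each $\mu_k$ exceeds $2$. Define $z_k\in(0,1)$ by $z_k+1/z_k=\mu_k$, and put $\rho_k=\langle WEV,X_k\rangle$.

**Proposition 2** (Two agents). *The unique solution of (3) is $K_1=K_2=F^{-1}XF^{-1}$, where*
$$X=\sum_{k=1}^{\nu}\frac{\rho_kz_k}{1-z_k/z}\,X_k,\qquad\text{and}\qquad\gamma=\langle E,WEV\rangle-\sum_{k=1}^{\nu}\rho_k^2z_k. \tag{4}$$

**Proof.** With $X=FK_1F$, the cost is
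$$\|W^{1/2}(X-E)V^{1/2}\|_2^2+\|W^{1/2}XF^{-1}\|_2^2+\|F^{-1}XV^{1/2}\|_2^2+\|K_1-K_2\|_2^2 .$$
Hence $K_2=K_1$. At frequency $z$, the quadratic part of the remaining terms is given by $\mathsf M_0-(z+1/z)\mathsf M_1$. On the unit circle, $\mu_k-z-1/z=|1-z_k/z|^2/z_k$. Writing $X=\sum\xi_kX_k$ turns the cost into
$$\langle E,WEV\rangle+\sum_k\Bigl(z_k^{-1}\|(1-z_k/z)\xi_k\|_2^2-2\rho_k\xi_k(\infty)\Bigr).$$
The $k$th term is smallest exactly when $(1-z_k/z)\xi_k$ is the constant $\rho_kz_k$. ∎

For $r=1$ and $a_1=1/2$, the optimal closed loop has a pole $z_1(W,V)$ with
$$z_1+\frac1{z_1}=\frac52+\frac{2WV}{W+V}. \tag{5}$$
This pole belongs to neither control nor estimation. Indeed, suppose it always lay in $\Pi_c(W)\cup\Pi_e(V)$ for some finite sets $\Pi_c(W)$ and $\Pi_e(V)$. Since $z_1$ is injective in each variable, all but countably many $V$ satisfy $z_1(W,V)\notin\Pi_c(W)$ for every $W=1,2,\dots$. For such a $V$, the set $\Pi_e(V)$ would be infinite.

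## 3. Algebraic preliminaries

**Definition 3** (Solvability). A number is ***solvable at size $d$*** over a field $\mathbb F\subseteq\mathbb C$ if it lies in a finite tower of extensions of $\mathbb F$, each adjoining a radical or a root of a polynomial of degree at most $d$.

These numbers form a field. The definition allows linear systems of any size, including Lyapunov and Sylvester equations, and $d\times d$ eigenvalue problems. It also allows stabilizing solutions of $d\times d$ Riccati equations. Such a solution is found by linear algebra from the eigenvalues of a symplectic pencil [15], and these come in $d$ reciprocal pairs.

The *Galois group* of an algebraic element means that of its minimal polynomial. We write $\mathfrak S_\nu$, $\mathfrak A_\nu$ and $\mathfrak B_\nu$ for the symmetric, alternating and signed permutation groups.

**Proposition 4.** *Suppose $\nu\ge5$ and $\mathfrak A_\nu$ is a subquotient of the Galois group of a number over $\mathbb F$. Then that number is not solvable at size $\nu-1$ over $\mathbb F$.*

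We also use three standard facts.

- **Monodromy** [16]. Consider a polynomial with coefficients in $\mathbb F[\pi]$. Move $\pi$ around a complex loop along which the roots stay finite and distinct. The resulting permutation belongs to the Galois group over $\mathbb F(\pi)$.
- **Hilbert irreducibility** [17, Ch. 3]. A Galois group over $\mathbb Q(\pi)$ is preserved by a set of rational specializations that is dense in the real topology.
- **Decomposition groups** [18, §I.7]. Extend a discrete valuation of residue characteristic zero to a finite Galois extension. The residue extension is then Galois, and its group is a subquotient of the original group.

The next statement is the vectorization argument of [2], written for modules. Both propositions are proved in Section 7.

**Proposition 5.** *Suppose the plant is regular and $S$ is a QI module containing a stabilizing controller. Then there is a unique optimal rational controller.*

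Finally, we recall the centralized factorizations [15]. For a set $\mathcal J$ of inputs, restrict $(A,B)$ to those inputs and to the subspace they can reach. Call the result $(A_{\mathcal J},B_{\mathcal J})$. Regularity passes to this restriction, so its ***regulator Riccati equation***, with the restricted cost matrix, has a stabilizing solution $X$.

Let $L$ be the optimal gain, and let $R\succ0$ be the input weight plus $B_{\mathcal J}^TXB_{\mathcal J}$. Let $\chi_{\mathcal J}$ be the characteristic polynomial of $A_{\mathcal J}+B_{\mathcal J}L$. Define
$$M_{\mathcal J}=\bigl(I+L(zI-A_{\mathcal J}-B_{\mathcal J}L)^{-1}B_{\mathcal J}\bigr)R^{-1/2},\qquad N_{\mathcal J}=\begin{bmatrix}\Phi B\\I\end{bmatrix}M_{\mathcal J},\qquad U_{\mathcal J}=P_{12}M_{\mathcal J},$$
where $M_{\mathcal J}$ is padded with zero rows outside $\mathcal J$. Both $N_{\mathcal J}$ and $U_{\mathcal J}$ have realizations with state matrix $A_{\mathcal J}+B_{\mathcal J}L$, and $U_{\mathcal J}^\sim U_{\mathcal J}=I$.

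Dually, a set $\mathcal I$ of measurements has a ***filter Riccati equation***. It gives $\tilde\chi_{\mathcal I}$, $\tilde M_{\mathcal I}$, $\tilde N_{\mathcal I}=\tilde M_{\mathcal I}[\,C\Phi\ \ I\,]$ and $\tilde U_{\mathcal I}=\tilde M_{\mathcal I}P_{21}$, with $\tilde U_{\mathcal I}\tilde U_{\mathcal I}^\sim=I$. Regulator equations involve only $(A,B,Q)$, filter equations involve only $(A,C,\Sigma)$, and all have size at most $n_x$.

## 4. Separation for networks

A ***network*** consists of finite sets of actuators and sensors, together with:

- a delay $t_{ji}\in\{0,1,\dots,\infty\}$ from each sensor $i$ to each actuator $j$;
- an undirected *cost graph* on the actuators;
- an undirected *noise graph* on the sensors.

Its ***pattern*** is $\mathcal P=\{(j,i)\mid t_{ji}<\infty\}$, which we assume nonempty. The largest finite delay is $\tau$. Each actuator and sensor may carry a vector signal of any dimension. The allowed controllers form the module $S$ in which block $K_{ji}$ has entries in $z^{-t_{ji}}\mathbb R(z)_{\rm p}$, and vanishes if $t_{ji}=\infty$.

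A plant is ***admissible*** if it satisfies two requirements.

1. It is regular, $S$ is QI under $G$, and $S$ contains a stabilizing controller.
2. The off-diagonal blocks of $P_{12}^\sim P_{12}$ and of $P_{21}P_{21}^\sim$ vanish outside the edges of the cost graph and the noise graph, respectively.

Complete graphs thus allow arbitrary costs and noises.

A ***team*** is a nonempty product $\mathcal J\times\mathcal I\subseteq\mathcal P$. Two vertex sets *touch* if they intersect or are joined by an edge. Two teams are ***coupled*** if their actuator sets touch and their sensor sets touch. They are ***nested*** if their actuator sets are comparable under inclusion and so are their sensor sets.

**Definition 6** (Local nestedness). A network is ***locally nested*** if $\mathcal P$ is a union of teams in which every coupled pair is nested.

The obstruction is a ***notch***. It consists of a path $j_0,\dots,j_p$ in the cost graph and a path $i_0,\dots,i_q$ in the noise graph, each with at least two vertices and no repeated vertex. All pairs $(j_k,i_l)$ belong to $\mathcal P$ except $(j_0,i_q)$ and $(j_p,i_0)$, which do not. Two examples are
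$$\begin{bmatrix}*&0\\0&*\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}*&*&*&0\\ *&*&*&*\\0&*&*&*\end{bmatrix}.$$

**Theorem 7** (Separation for networks). *For any network, the following are equivalent. They can be tested in time polynomial in the number of actuators and sensors.*

1. *The network is locally nested.*
2. *The network has no notch.*
3. *There are finite sets $\Pi_c(A,B,C,Q)$ and $\Pi_e(A,B,C,\Sigma)$ whose union contains the optimal closed-loop poles of every admissible plant.*
4. *The optimal controller has order $o(n^2)$, uniformly over admissible plants of size $n$.*
5. *The optimal cost is solvable at size $o(n^2)$ over the field generated by the data, uniformly over admissible plants of size $n$.*

The values of the finite delays play no part in this classification. Only the span of the module $S$ over the field $\mathbb R(z)$ matters. The next two theorems describe the two sides of the dichotomy.

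**Theorem 8** (Solution under local nestedness). *Suppose $\mathcal P$ is a union of teams $\mathcal J_k\times\mathcal I_k$, $k=1,\dots,s$, in which every coupled pair is nested. For every admissible plant, the following hold.*

1. *Each optimal closed-loop pole is zero, a fixed mode, a root of some $\chi_{\mathcal J_k}$, or a root of some $\tilde\chi_{\mathcal I_k}$.*
2. *The optimal controller has order at most $s^2(3n_x+\tau n_u)$.*
3. *The optimal controller and cost are obtained from the eigenvalues of $A$, from $s$ regulator and $s$ filter Riccati equations, and from one linear system of size polynomial in $n,s,\tau$.*
4. *Over the field generated by the data, $\gamma$ is solvable at size $n_x$ and has degree at most $2^{(4s+1)n_x}$.*

A *fixed mode* is an eigenvalue of $A$ that is a closed-loop pole for every $K\in S$. The $2s$ Riccati equations are independent of one another, and one can always take $s\le|\mathcal P|$.

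Call a pair of symmetric matrices ***generic*** if their entries on and above the diagonal are algebraically independent over $\mathbb Q$. Almost every pair is generic.

**Theorem 9** (Obstruction from a notch). *Suppose the network has a notch. For each $r\ge3$ there is a family of stable admissible plants of size $\Theta(r)$, indexed by positive definite $r\times r$ matrices $W$ and $V$. The dynamics are fixed and have rational entries. The matrix $Q$ is affine in $W$ and $\Sigma$ is affine in $V$, with rational coefficients. For generic $(W,V)$, the following hold.*

1. *The optimal controller has order at least $r^2$.*
2. *Over $\mathbb Q(W,V)$, the cost $\gamma$ has degree $2^{r^2}$ and Galois group $\mathfrak B_{r^2}$.*
3. *The cost $\gamma$ is not solvable at size $r^2-1$, even over the field generated by the algebraic closures $\overline{\mathbb Q(W)}$ and $\overline{\mathbb Q(V)}$.*

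*Items 1 and 2 also hold for a dense set of rational $(W,V)$.*

Item 3 excludes much more than the classical form of separation. One may solve algebraic equations of any size in the dynamics and cost, and do the same in the dynamics and covariance. One may then combine the results through any number of Riccati equations of size below $r^2$. This still does not produce the optimal cost.

The exponent $2$ is sharp for stable plants, since vectorization [2] reduces the problem to a centralized one with $O(n^2)$ states.

## 5. Separation for posets

We now turn to the usual state-space model. The nodes of a finite poset each have a state, an input and a measurement. The blocks $A_{ji},B_{ji},C_{ji},K_{ji}$ vanish unless $i\preceq j$. Write $\uparrow\!j=\{k\mid j\preceq k\}$ for the descendants of $j$ and $\downarrow\!j=\{k\mid k\preceq j\}$ for its ancestors.

The blocks of $Q$ between distinct nodes vanish except along prescribed *cost links*. Those of $\Sigma$ vanish except along prescribed *noise links*. Two nodes ***share a cost*** if they have descendants that are equal or cost-linked. They ***share a noise*** if they have ancestors that are equal or noise-linked.

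**Theorem 10** (Separation for posets). *Fix a poset with cost and noise links.*

1. *Suppose no two incomparable nodes share both a cost and a noise. Then Theorem 8 applies to every regular plant in the class that has a stabilizing controller in $S$. The teams are $\uparrow\!j\times\downarrow\!j$, one per node, and $\tau=0$.*
2. *Otherwise, item 3 of Theorem 7 fails on the class, and the class contains families as in Theorem 9.*
3. *In the latter case, let $r\ge3$ and fix dimensions in which every node has at least $6r+1$ states, $r$ inputs and $r$ measurements. For almost every choice of data with $A$ stable and $Q,\Sigma\succ0$, the optimal controller has order at least $r^2$, and $\gamma$ is not solvable at size $r^2-1$ over the field generated by the data.*

## 6. Examples

### 6.1 Known architectures

Suppose both graphs are complete. Let $\mathcal I_j$ be the set of sensors that actuator $j$ eventually receives. If these sets form a chain, the nonempty teams $\{k\mid\mathcal I_k\supseteq\mathcal I_j\}\times\mathcal I_j$ are nested. Otherwise there is a $2\times2$ notch. So for arbitrary costs and noises, the chains of [3, 4] and the finite delays of [9] can be combined freely subject to QI, and no other pattern separates.

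Suppose instead that the noise graph has no edges. The columns of $\mathcal P$ are then uncoupled teams, so every pattern is locally nested. This explains the case of decoupled dynamics with independent noises [8]. State feedback on a poset with stable $A$ and independent noises [6] reduces to it, after the measurement $x$ is replaced by $(I-z^{-1}A)x$.

### 6.2 Trees and diamonds

Taking each set of links to be empty or complete in Theorem 10 gives the posets on which output feedback always separates.

| | Arbitrary noise | Independent noises |
|---|---|---|
| **Arbitrary cost** | the poset is a chain | every $\uparrow\!j$ is a chain |
| **Local costs** | every $\downarrow\!j$ is a chain | the poset has no diamond |

A diamond is a pair of incomparable nodes with a common ancestor and a common descendant. Posets without one are the multitrees of [10].

### 6.3 Overlapping measurements

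Take two actuators joined in the cost graph, and three sensors whose noise graph is the path $1,2,3$. The first actuator reads sensors $1$ and $2$, and the second reads $2$ and $3$. The noises in their private measurements are uncorrelated. Nevertheless, the pattern is a $2\times3$ notch, so separation fails. Conditioning on the shared measurement correlates the private ones.

## 7. Proofs of main results

**Proof of Proposition 4.** Replace each field in the tower by its normal closure over $\mathbb F$. The Galois group of each step embeds in a product of groups, each solvable or of order at most $(\nu-1)!$. A simple subquotient of a group extension is a subquotient of the kernel or of the quotient. So $\mathfrak A_\nu$ would be solvable or have order at most $(\nu-1)!$. Neither is true. ∎

**Proof of Proposition 5.** Let $\mathcal M$ be the set of stable matrices of the form $\begin{bmatrix}\Phi B\\I\end{bmatrix}Y\begin{bmatrix}C\Phi&I\end{bmatrix}$ with $Y\in S$. By Theorem 1, the achievable stable responses form a coset of $\mathcal M$. The stable functions form a principal ideal domain, so $\mathcal M$ has a finite basis $\Psi_1,\dots,\Psi_m$ over them.

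This basis stays independent at every $\omega$ on the unit circle. To see this, suppose $\sum q_i\Psi_i$ vanishes at $\omega$, where the $q_i$ are real polynomials in $1/z$. Let $\theta$ be the minimal real polynomial of $1/\omega$, evaluated at $1/z$. It is a unit of $\mathbb R(z)_{\rm p}$, so $\theta^{-1}\sum q_i\Psi_i\in\mathcal M$. Each $q_i/\theta$ is therefore stable, and $q_i(\omega)=0$.

Every $\Psi_i$ is annihilated by $[\,A-zI\ \ B\,]$ on the left and by $\begin{bmatrix}A-zI\\C\end{bmatrix}$ on the right. By regularity, the matrices $[\,C_1\ \ D_{12}\,]\Psi_i\begin{bmatrix}B_1\\D_{21}\end{bmatrix}$ are also independent at $\omega$. After vectorization we have a one-sided model-matching problem of full column rank on the circle. Inner-outer factorization gives its unique minimizer, which is rational. ∎

### 7.1 Locally nested networks

**Proof of Theorem 8.** Abbreviate the subscripts $\mathcal J_k$ and $\mathcal I_k$ by $k$. Let $Y,T,\Psi$ be optimal. Let $Y_0\in S$ be arbitrary, with $T_0,\Psi_0$ given by (2).

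*Commuting projections.* Fix a point of the unit circle that is neither an eigenvalue of $A$ nor a pole of $Y_0$. At this point,
$$\mathsf P_{kl}(Z)=U_kU_k^*\,Z\,\tilde U_l^*\tilde U_l$$
is the orthogonal projection onto the matrices $P_{12}XP_{21}$ with $X$ supported on $\mathcal J_k\times\mathcal I_l$.

If teams $k$ and $l$ are uncoupled, then $U_k^*U_l=0$ or $\tilde U_k\tilde U_l^*=0$. The product of $\mathsf P_{kk}$ and $\mathsf P_{ll}$ is then zero in either order. If the teams are nested, their left projections have nested ranges and so do their right projections. In both cases $\mathsf P_{kk}$ and $\mathsf P_{ll}$ commute.

A product of these projections over pairwise nested teams equals $\mathsf P_{kl}$, where $\mathcal J_k$ and $\mathcal I_l$ are the smallest actuator and sensor sets that occur. In particular $\mathcal J_k\times\mathcal I_l\subseteq\mathcal P$. The projection onto the sum of the ranges is therefore
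$$I-\prod_k(I-\mathsf P_{kk})=\sum_{k,l}c_{kl}\mathsf P_{kl}.$$
The integers $c_{kl}$ depend only on the teams, and vanish unless $\mathcal J_k\times\mathcal I_l\subseteq\mathcal P$.

The teams cover $\mathcal P$, so this projection fixes $T-T_0=P_{12}(Y-Y_0)P_{21}$. This holds at all but finitely many points of the circle, so it is an identity of rational matrices. Regularity lets us cancel $P_{12}$ on the left and $P_{21}$ on the right. Substituting the resulting expression for $Y-Y_0$ into (2) gives
$$\Psi=\Psi_0+\sum_{k,l}c_{kl}\,N_k\bigl(U_k^\sim T\tilde U_l^\sim-U_k^\sim T_0\tilde U_l^\sim\bigr)\tilde N_l. \tag{6}$$

*Optimality.* Suppose $c_{kl}\ne0$ and $X$ is stable. Adding $z^{-\tau}M_kX\tilde M_l$ to $Y$ keeps it in $S$, and changes $\Psi$ by the stable matrix $z^{-\tau}N_kX\tilde N_l$. By Theorem 1 this perturbation is feasible. So $T$ is orthogonal to $z^{-\tau}U_kX\tilde U_l$ for every stable $X$, which implies that
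$$z^\tau U_k^\sim T\tilde U_l^\sim\ \text{ has no pole in the closed unit disc.} \tag{7}$$

*Item 1.* All poles of $\Psi$ lie in the open disc, where $U_k^\sim$ and $\tilde U_l^\sim$ are analytic. Consider a nonzero pole of $\Psi$ that is a root of no $\chi_k$ or $\tilde\chi_k$. By (6) and (7) it is a pole of $\Psi_0$ or $T_0$, and hence of $\Psi_0$. This holds for every $Y_0\in S$, including $0$, so the pole is a fixed mode.

*Item 2.* From now on take $Y_0=0$. The McMillan degree contributed by poles in the open disc is subadditive under sums and products. In (6), each of $\Psi_0$, $N_k$, $\tilde N_l$ and $U_k^\sim T_0\tilde U_l^\sim$ contributes at most $n_x$. By (7), $U_k^\sim T\tilde U_l^\sim$ contributes at most $\tau n_u$. Hence $\Psi$ has degree at most $n_x+s^2(3n_x+\tau n_u)$.

*Item 3.* Let $\chi_0$ be the monic factor of $\det(zI-A)$ containing the roots in the open disc, and set
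$$\chi=z^\tau\chi_0\prod_{k=1}^s\chi_k\tilde\chi_k .$$
By (6) and (7), $\chi\Psi$ has no finite pole. So the optimal $Y$ solves the following problem:
$$\text{minimize }\|T\|_2^2\quad\text{subject to}\quad Y\in S,\quad \chi\Psi\text{ is a polynomial matrix.} \tag{8}$$
Conversely, every feasible point of (8) gives a stabilizing controller $K=(I+YG)^{-1}Y\in S$.

The unknowns in (8) are the coefficients of $\chi Y$, whose degree is at most $\tau+(2s+1)n_x$. The constraints are affine and the objective is a strictly convex quadratic, so (8) amounts to one linear system. Inner products of the functions $z^i/\chi$ are given by a Lyapunov equation. The system therefore has coefficients in the field generated by the data and the coefficients of $\chi$. That field contains $\gamma$.

*Item 4.* Let $\varphi_k=\det(zI-A_{\mathcal J_k})$. Taking determinants in $U_k^\sim U_k=I$ gives
$$\varphi_k\varphi_k^\sim\,\det\bigl(P_{12}^\sim P_{12}\bigr)_{\mathcal J_k\mathcal J_k}=(\det R)\,\chi_k\chi_k^\sim .$$
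The left side has coefficients in the field of the data. The right side is a nonzero polynomial of degree at most $n_x$ in $z+1/z$. So the roots of $\chi_k$ are solvable at size $n_x$.

Also, $\chi_k$ is a monic factor of a polynomial of degree at most $2n_x$ over that field, so it has at most $4^{n_x}$ conjugates. The same holds for $\tilde\chi_k$. The factor $\chi_0$ has at most $2^{n_x}$ conjugates, and its roots are eigenvalues of $A$. Multiplying the bounds completes the proof. ∎

**Lemma 11.** *In polynomial time, one can find either a notch or a cover of $\mathcal P$ by at most $|\mathcal P|$ teams in which every coupled pair is nested.*

**Proof.** Start from each element of $\mathcal P$, and add adjacent actuators or sensors one at a time while the product stays inside $\mathcal P$. This gives a cover by teams with connected sides that admit no further addition. Let $\mathcal J\times\mathcal I$ and $\mathcal J'\times\mathcal I'$ be a coupled pair among them. Then $\mathcal J\cup\mathcal J'$ and $\mathcal I\cup\mathcal I'$ are connected.

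If $\mathcal J\times\mathcal I'\subseteq\mathcal P$, then both $\mathcal J\times(\mathcal I\cup\mathcal I')$ and $(\mathcal J\cup\mathcal J')\times\mathcal I'$ lie in $\mathcal P$. Since nothing can be added, $\mathcal I'\subseteq\mathcal I$ and $\mathcal J\subseteq\mathcal J'$, so the pair is nested. The case $\mathcal J'\times\mathcal I\subseteq\mathcal P$ is symmetric.

Otherwise, there are pairs $(j,i')\in\mathcal J\times\mathcal I'$ and $(j',i)\in\mathcal J'\times\mathcal I$ missing from $\mathcal P$. Necessarily $j\notin\mathcal J'$ and $i\notin\mathcal I'$. Choose a simple path from $j$ to $j'$ whose early vertices lie in $\mathcal J\setminus\mathcal J'$ and whose remaining, late vertices lie in $\mathcal J'$. Choose a path from $i$ to $i'$ in the same way.

Index the resulting grid by position along the paths. Every missing cell is of type (early, late) or (late, early), and both types occur. Choose a missing cell $(k,l)$ of the first type minimizing $l-k$, and one $(k',l')$ of the second type minimizing $k'-l'$. Then $k<k'$ and $l'<l$. By minimality, the subgrid $[k,k']\times[l',l]$ has no other missing cell. It is a notch. ∎

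### 7.2 Networks with a notch

We first embed the two-agent problem in an arbitrary notch.

**Lemma 12.** *Suppose the network has a notch, and let $r\ge1$. There is a family of plants of the form described in Theorem 9 whose optimal cost is (4). One block of its optimal controller is the optimal $K_1$ times a pure delay.*

**Proof.** Call the actuators of the notch $u_0,\dots,u_p$ and its sensors $y_0,\dots,y_q$, each of dimension $r$. Every other actuator is scalar and only adds its square to the cost. Every other sensor reads its own scalar white noise.

Let $v,w_1,\dots,w_q$ be independent white noises, with covariance $V$ for $v$ and $qI$ for each $w_k$. Use the measurements
$$y_0=Fv+w_1,\qquad y_k=w_{k+1}-w_k\quad(0<k<q),\qquad y_q=w_q,$$
and the cost
$$|W^{1/2}(Fu_0-Ev)|^2+p\sum_{k=1}^p|u_k-u_{k-1}|^2 .$$
As in Section 2, this is a stable regular plant with $G=0$. Only consecutive actuators and consecutive sensors are coupled, so it is admissible.

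Suppose first that $\tau=0$. The average $w$ of the $w_k$ has covariance $I$ and is uncorrelated with the interior measurements. Both $w_1-w$ and $w_q-w$ are static combinations of the interior measurements.

Let $K_1$ and $K_2$ be the controller blocks from $y_0$ to $u_0$ and from $y_q$ to $u_p$. Because of the two missing corners, $u_0=K_1(Fv+w)$ and $u_p=K_2w$, up to terms uncorrelated with $(v,w)$. Moreover,
$$p\sum_{k=1}^p|u_k-u_{k-1}|^2\ge|u_p-u_0|^2 .$$
So the cost is at least that of $(K_1,K_2)$ in (3). Equality is attained when the end actuators cancel the extra terms and the interior actuators interpolate linearly between $u_0$ and $u_p$. The notch supplies all the measurements needed for this.

For general $\tau$, insert delays into the plant. Delay $y_0$ and $y_q$ by $\tau$ steps, and delay the target $Ev$ by $3\tau$ steps. Delay each end actuator by $2\tau-t$ steps, where $t$ is the network delay of its allowed corner. The two corners now have total delay exactly $3\tau$, and all other allowed cells of the notch have total delay at most $3\tau$.

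The lower bound is unchanged, and it is attained by the previous strategy delayed by $3\tau$. The plant has size $\Theta(r)$. Uniqueness in Proposition 5 identifies the optimal controller. ∎

Next we compute the Galois group of the poles. Let $f(\mu)=\det(\mathsf M_0-\mu\mathsf M_1)$. The roots of $z^\nu f(z+1/z)$ are the pairs $z_k^{\pm1}$. When they are distinct, its Galois group is a subgroup of $\mathfrak B_\nu$. A *flip* exchanges one $z_k$ with $1/z_k$ and fixes the other roots.

**Lemma 13.** *Let $r\ge2$ and let $(W,V)$ be generic. The $\mu_k$ are distinct and the $\rho_k$ are nonzero. The Galois group of $z^\nu f(z+1/z)$ is $\mathfrak B_\nu$ over each of $\mathbb Q(W,V)$, $\overline{\mathbb Q(W)}(V)$ and $\overline{\mathbb Q(V)}(W)$.*

**Proof.** All generic pairs are related by field isomorphisms, so we may treat their entries as indeterminates. We use monodromy in the space of complex symmetric pairs.

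*Base point.* Take $W=\operatorname{diag}(W_i)$ and $V=\operatorname{diag}(V_j)$ with positive, algebraically independent diagonal entries. Define the linear polynomials
$$\alpha_i=1+a_i^2-a_i\mu,\qquad \beta_j=V_j+\alpha_j,\qquad \ell_{ij}=W_i\beta_j+V_j\alpha_i .$$
Whenever $V$ is diagonal, $\mathsf M_0-\mu\mathsf M_1$ acts on column $j$ of $X$ by $\beta_jW+V_j\operatorname{diag}(\alpha_i)$. At the base point $f=\prod\ell_{ij}$, with roots
$$\mu_{ij}=\frac{W_iV_j+(1+a_j^2)W_i+(1+a_i^2)V_j}{a_jW_i+a_iV_j}.$$
Each is a nonconstant Möbius function of $W_i$, and also of $V_j$. So these roots are distinct and differ from $\pm2$.

There is a polynomial $g$ with coefficients in $\mathbb Q[W,V]$ such that
$$\frac{g(\mu)}{f(\mu)}=\bigl\langle WEV,(\mathsf M_0-\mu\mathsf M_1)^{-1}WEV\bigr\rangle=\sum_k\frac{\rho_k^2}{\mu_k-\mu}. \tag{9}$$
At the base point every entry of $WEV$ is nonzero, so (9) has $\nu$ distinct poles. The discriminant of $f$ and the resultant of $f$ and $g$ are thus nonzero polynomials in $(W,V)$. This proves the first assertion.

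*A flip.* Vary only $W_1$. The roots $\mu_{ij}$ remain single-valued. The function $\mu_{11}-2$ has a simple zero at
$$W_1=-\frac{V_1(1-a_1)^2}{V_1+(1-a_1)^2}.$$
At that point each $\mu_{1j}$ with $j\ne1$ is a nonconstant function of $V_j$, so it is finite and differs from $\pm2$. A loop around this point alone produces a flip.

*Transpositions.* Fix $i\ne k$, and give the entries $(i,k)$ and $(k,i)$ of $W$ the value $t$. For each $j$, the factor $\ell_{ij}\ell_{kj}$ of $f$ becomes $\ell_{ij}\ell_{kj}-t^2\beta_j^2$. The other factors do not change.

Write $[\,\cdot,\cdot\,]$ for the determinant of the coefficient vectors of two linear polynomials, and put
$$d_{ij}=[\alpha_i,\beta_j]=a_i(V_j+1+a_j^2)-a_j(1+a_i^2).$$
The discriminant of the $j$th quadratic is $[\ell_{ij},\ell_{kj}]^2+4t^2[\ell_{ij},\beta_j][\ell_{kj},\beta_j]$. It vanishes exactly when
$$t^2=-\frac{\bigl(W_kd_{ij}-W_id_{kj}+V_j[\alpha_i,\alpha_k]\bigr)^2}{4\,d_{ij}d_{kj}} .$$

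The coefficient of $W_k^2$ on the right is $-d_{ij}/(4d_{kj})$. It is a nonconstant function of $V_j$, because $a_i+1/a_i\ne a_k+1/a_k$. These values of $t^2$ are therefore nonzero, and they differ for different $j$. A loop around one zero of the $j$th discriminant exchanges $\mu_{ij}$ with $\mu_{kj}$ and fixes all other roots of $f$.

By symmetry, loops that move only $V$ give a flip and exchange $\mu_{ij}$ with $\mu_{ik}$. Transpositions within rows and within columns generate $\mathfrak S_\nu$. Together with one flip, their lifts generate $\mathfrak B_\nu$. This is the group over $\mathbb Q(W,V)$.

*Closing one side.* The extension $\overline{\mathbb Q(W)}(V)$ of $\mathbb Q(W,V)$ is normal, so the group over it is a normal subgroup of $\mathfrak B_\nu$. The loops that move only $V$ give the same permutations when the diagonal $W$ is replaced by a nearby matrix with algebraically independent entries. The subgroup thus contains a flip and an element inducing a transposition. The only such normal subgroup is $\mathfrak B_\nu$. The remaining field is symmetric. ∎

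**Proof of Theorem 9.** Use the family of Lemma 12. By (4) and Lemma 13, $X$ has $\nu$ distinct poles $z_k$. They are irrational, so $F^{-1}$ is invertible at each of them. Hence they are poles of $K_1$, which proves item 1.

By (9), $\rho_k^2=-g(\mu_k)/f'(\mu_k)$. The conjugates of $\gamma$ over $\mathbb Q(W,V)$ are therefore
$$\gamma_\epsilon=\langle E,WEV\rangle-\sum_k\rho_k^2z_k^{\epsilon_k},\qquad\epsilon\in\{\pm1\}^\nu .$$
The group $\mathfrak B_\nu$ permutes the indices $\epsilon$ transitively and faithfully. Since $z_k<1/z_k$, we have $\gamma_\epsilon<\gamma$ unless every $\epsilon_k=1$. By transitivity all $2^\nu$ values are distinct. By faithfulness they generate the splitting field of $z^\nu f(z+1/z)$. This proves item 2.

Let $\mathbb F$ be the field generated by $\overline{\mathbb Q(W)}$ and $\overline{\mathbb Q(V)}$. By Lemma 13, any two elements of $\mathfrak B_\nu$ lift to automorphisms $\sigma,\sigma'$ of $\overline{\mathbb Q(W,V)}$ that fix $\overline{\mathbb Q(W)}(V)$ and $\overline{\mathbb Q(V)}(W)$, respectively. Each maps both $\overline{\mathbb Q(W)}$ and $\overline{\mathbb Q(V)}$ to themselves, so their commutator fixes $\mathbb F$ pointwise. The group of $f$ over $\mathbb F$ therefore contains $\mathfrak A_\nu$.

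Suppose $\gamma$ were solvable at size $\nu-1$ over $\mathbb F$. Since $\mathbb F$ is normal over $\mathbb Q(W,V)$, the same would hold for every $\gamma_\epsilon$, and hence for $\mu_1$. This contradicts Proposition 4 and proves item 3.

Items 1 and 2 used only the group $\mathfrak B_\nu$ and the nonvanishing of finitely many polynomials. Hilbert irreducibility gives the rational instances. ∎

**Proof of Theorem 7.** Lemma 11 shows that item 2 implies item 1. Theorem 8 shows that item 1 implies items 3, 4 and 5. If there is a notch, items 4 and 5 fail by Theorem 9. Item 3 fails by Lemma 12 with $r=1$ and the argument after (5).

The two outcomes of Lemma 11 are thus mutually exclusive, and that lemma provides the test. ∎

### 7.3 Posets

**Proof of Theorem 10.** *Item 1.* Join two nodes in the cost graph when they share a cost, and in the noise graph when they share a noise. The module $S$ is QI by transitivity. Block column $j$ of $\begin{bmatrix}\Phi B\\I\end{bmatrix}$ is supported on $\uparrow\!j$, and block row $j$ of $[\,C\Phi\ \ I\,]$ is supported on $\downarrow\!j$. So the plants in question are admissible.

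The teams $\uparrow\!j\times\downarrow\!j$ cover $\mathcal P$, and comparable nodes give nested teams. If the teams of two nodes are coupled, those nodes share both a cost and a noise. By hypothesis they are then comparable.

*Item 2.* Suppose $i$ and $j$ are incomparable and share both. Let them be agents 1 and 2 of (3), and place the $2r+1$ states of that problem at $i$.

At their equal or linked descendants, add states updated by $\zeta_1^+=u_i$ and $\zeta_2^+=u_j$, and charge $|\zeta_1-\zeta_2|^2$. At their equal or linked ancestors, add states $\eta_1^+=w$ and $\eta_2^+=w$, driven by the same noise. The measurements are $y_i=Fv+\eta_1$ and $y_j=\eta_2$.

This uses $6r+1$ states. All remaining states are identically zero, all remaining inputs are merely penalized, and all remaining measurements are independent white noise. The plant belongs to the class and its synthesis problem is (3). So the argument after (5) and the proof of Theorem 9 apply.

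*Item 3.* Let $\pi$ list the free entries of the data. Let $\Omega$ be the open set on which $A$ is stable and both
$$\begin{bmatrix}\Phi B\\I\end{bmatrix}^\sim Q\begin{bmatrix}\Phi B\\I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}C\Phi&I\end{bmatrix}\Sigma\begin{bmatrix}C\Phi&I\end{bmatrix}^\sim$$
are positive definite on the unit circle. Here $Q$ and $\Sigma$ may be indefinite.

The set $\Omega$ contains the family of item 2 and all stable data with $Q,\Sigma\succ0$. The latter data form a connected set, because $A$ can be scaled to zero. Every point of $\Omega$ reaches that set when multiples of $I$ are added to $Q$ and $\Sigma$. So $\Omega$ is connected.

On $\Omega$, the objective is the mean of $\operatorname{tr}(\Psi^*Q\Psi\Sigma)$ over the circle. It is a coercive quadratic function of $Y$, on the space of $\mathcal H_2$ matrices with pattern $\mathcal P$. It depends analytically on $\pi$, and therefore so do its minimizer and its minimum $\gamma(\pi)$.

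By spectral factorization, the minimizer is rational of bounded degree. So $\gamma(\pi)$ is semialgebraic over $\mathbb Q$. Being analytic on a connected set, it is algebraic over $\mathbb Q(\pi)$.

The Markov parameters of the optimal $K$ are also analytic in $\pi$. By item 2, some $r^2\times r^2$ minor of their Hankel matrix is not identically zero. It is then nonzero almost everywhere, which gives the order bound.

Finally, choose rational affine coordinates $\pi=(W,V,\theta_1,\dots,\theta_m)$ in which the family of item 2 is $\theta=0$. Work in a small box around a point of that family. The order of vanishing along $\theta_m=0$ is a discrete valuation on $\mathbb Q(\pi,\gamma)$. Its residue field contains the restriction of $\gamma$, and the residue field of $\mathbb Q(\pi)$ is $\mathbb Q(W,V,\theta_1,\dots,\theta_{m-1})$.

Extend this valuation to the Galois closure. By the fact on decomposition groups, the Galois group of the restriction is a subquotient of that of $\gamma$. Repeating this for each $\theta_k$ shows that $\mathfrak B_{r^2}$ is a subquotient of the Galois group of $\gamma$ over $\mathbb Q(\pi)$.

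Evaluation at a point with algebraically independent coordinates is a field isomorphism, and almost every point is of this kind. Proposition 4 completes the proof. ∎

## 8. Summary

For regular, stabilizable, discrete-time QI problems with sparsity and delay constraints, networks fall into two classes. On a locally nested network, the frequency-wise projections of the teams commute. The optimal poles then separate, the controller order is linear, and plant-size Riccati equations suffice.

Every other network contains a notch. It carries plants whose optimal controllers have quadratic order, and whose exact cost cannot be obtained from Riccati equations of subquadratic size. On posets that violate the condition, this happens for almost every stable plant with sufficiently large subsystems and positive definite cost and covariance.
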